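# The Price of Stationarity in Autoregressive Moving Average Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much better a time varying autoregressive moving average (ARMA) covariance can fit a stationary process than a stationary model of the same orders. We show that the worst case ratio between the two optimal Kullback–Leibler rates is exactly $q+1$, where $q$ is the moving average order. The autoregressive order $p$ plays no role, and the process only needs a positive innovation variance. If both orders of the stationary model are raised by $j$, the exact ratio becomes $1+q/(j+1)$. Hence, no finite increase in the orders replaces time variation. When the divergence is reversed, $p$ takes the place of $q$.

**Index Terms**—Autoregressive moving average, covariance approximation, Kullback–Leibler divergence, stationarity.

## I. INTRODUCTION

Covariance matrices of ordered variables are often fitted by low order models that are only approximately correct. Two standard choices are banded covariances and banded inverse covariances [2], that is, moving average (MA) and autoregressive (AR) structures. Wiesel, Bibi and Globerson [1] combined them into a time varying ARMA($p,q$) model by dropping the Toeplitz constraint from the classical ARMA process. In dimension $d$, this raises the number of parameters from $p+q+1$ to about $d(p+q+1)$. The extra parameters are intended for non-stationary data. We ask what they are worth when the data are stationary but not exactly ARMA($p,q$).

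Known results suggest that they are worth nothing. The best time varying AR fit is the maximum entropy completion of the main band [3], which is Toeplitz whenever the band is. Time varying controllers do not improve optimal disturbance rejection for time invariant plants, although they help in some robustness problems [4], [5]. In the Hankel norm, the best time invariant approximation of a given order is as good as any operator of that rank [6]. Recent lower bounds on approximation by linear recurrences [7] treat time invariant filters only. We know of no bound on the gain from time variation in Gaussian likelihood for any $q\ge1$.

Such a gain does exist. Consider a process that is almost constant in time. A stationary MA($q$) predictor reduces its variance by a factor of at most $4^q$. A covariance made of independent blocks of length $q+1$ is also $q$-banded, yet it predicts $q$ out of every $q+1$ samples almost perfectly.

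Our first contribution shows that nothing worse can happen. Let $D^{\rm tv}_{p,q}$ and $D^{\rm st}_{p,q}$ be the smallest divergence rates from a stationary process to the time varying and stationary models. We prove that

$$D^{\rm st}_{p+j,\,q+j}\le\Big(1+\frac{q}{j+1}\Big)D^{\rm tv}_{p,q},\qquad p,q,j\ge0. \tag{1}$$

Our second contribution shows that the constant is exact for all $p,q,j$. In particular, for any fixed stationary orders, there is a stationary process on which a periodic tridiagonal covariance beats every stationary model of those orders. We also find the exact constant for the reverse divergence.

The proof uses a fixed point of a shrinkage procedure and draws on three earlier ideas. Shrinking all directions until the weakest disappears is the principle of Frequent Directions [8], whose guarantee for low rank approximation has a constant of the same form. Part of our shrinkage is the noisy projection of the Gaussian information bottleneck [9]. The comparison with time varying models follows the local ratio principle [10].

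Section II defines the models, and Section III analyzes the procedure. Section IV derives the exact constants. Section V works out an example, and Section VI concludes. Technical lemmas are collected in Appendix A.

All random vectors are real, zero mean and Gaussian, and *standard* means identity covariance. We write $a:b$ for $\{a,\dots,b\}$, truncated to the available indices, and $\oplus$ for block diagonal concatenation. Empty matrices have rank zero and determinant one. Polynomials in $\zeta$ are evaluated at $\zeta=e^{\mathrm i\theta}$ inside integrals.

## II. MODELS

Following [1], a $d\times d$ covariance is ARMA($p,q$) if

$$\Sigma=U^{-1}\Omega U^{-T},\qquad \Omega=BB^T\succ0, \tag{2}$$

where $U$ is $p$-banded and lower triangular with unit diagonal, and $B$ is $q$-banded and lower triangular. Every $q$-banded $\Omega\succ0$ has such a factor $B$. By Lemma 1, these matrices belong to the class $\mathcal R(p,q)$ of positive definite matrices with

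$$\operatorname{rank}\Sigma_{1:t+p-q,\;t+1:d}\le p,\qquad t\ge0. \tag{3}$$

Let $x_t$ be stationary, with spectral measure $\mu$ and innovation variance $\sigma^2>0$, and let $T_d=\operatorname{Cov}(x_{1:d})$. Szegő's theorem [11] states that $\det T_{d+1}/\det T_d$ decreases to $\sigma^2=\exp\int\log f\,\frac{d\theta}{2\pi}$, where $f\frac{d\theta}{2\pi}$ is the absolutely continuous part of $\mu$.

We measure fit by the population version of the maximum likelihood criterion,

$$D(T\|\Sigma)=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}T)-\log\det(\Sigma^{-1}T)-d\big]. \tag{4}$$

The optimal time varying rate is

$$D^{\rm tv}_{p,q}=\lim_{d\to\infty}\frac1d\inf_{\Sigma\in{\rm ARMA}(p,q)}D(T_d\|\Sigma). \tag{5}$$

To see that the limit exists, define

$$\mathcal E(\Sigma)=\frac1{2d}\big[\operatorname{tr}(\Sigma^{-1}T_d)+\log\det\Sigma-d\big]-\log\sigma. \tag{6}$$

This exceeds $D(T_d\|\Sigma)/d$ by a term that is independent of $\Sigma$ and tends to zero. The model is closed under $\oplus$, and $d\,\mathcal E$ is additive under $\oplus$. Subadditivity therefore gives

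$$D^{\rm tv}_{p,q}=\inf_d\ \inf_{\Sigma\in{\rm ARMA}(p,q)}\mathcal E(\Sigma). \tag{7}$$

In a stationary ARMA($P,Q$) model, $U$ and $B$ are Toeplitz with symbols $a$ and $\tau b$. Here $a$ and $b$ are real polynomials of degrees at most $P$ and $Q$, with $a(0)=b(0)=1$ and no zeros in the closed unit disk. Letting $d\to\infty$ in (6) and optimizing over $\tau>0$ yields

$$D^{\rm st}_{P,Q}=\frac12\log\frac{\tau^2_{P,Q}}{\sigma^2},\qquad \tau^2_{P,Q}=\inf_{a,b}\int|a/b|^2\,d\mu. \tag{8}$$

The restriction on the zeros of $a$ can be dropped in (8). Reflecting a zero out of the disk while keeping $a(0)=1$ decreases $|a|$ on the circle, and zeros on the circle can be perturbed outward. Clearly, $D^{\rm tv}_{p,q}\le D^{\rm st}_{p,q}$.

## III. STATIONARY APPROXIMATION

In this section, we construct one number $\lambda$ that bounds the stationary rate from above and the time varying rate from below. Fix $p,q,j\ge0$ and set

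$$P=p+j,\quad Q=q+j,\quad K=\min\{P,Q\},\quad l=P-K,\quad m=Q-K. \tag{9}$$

At least one of $l$ and $m$ is zero. For now, let $x_t$ be a stationary AR($r$) process with $r>P$, possibly with vanishing coefficients. Since it is reversible,

$$\alpha_0x_t+\dots+\alpha_rx_{t+r}=w_t,\qquad \alpha_0=1/\sigma, \tag{10}$$

where $w_t$ is standard and independent of $x_{t+1},x_{t+2},\dots$.

We summarize the past by a noisy *state* of length $Q$,

$$\xi=\Gamma x_{1:r}+n. \tag{11}$$

The noise $n$ is standard and independent of $x_1,x_2,\dots$, and the first $l$ columns of $\Gamma=[\gamma_1\cdots\gamma_r]$ are zero. Together, (10) and (11) read

$$F\begin{bmatrix}\xi\\x_1\end{bmatrix}=Hx_{2:r+1}+\begin{bmatrix}n\\w_1\end{bmatrix},\quad F=\begin{bmatrix}I&-\gamma_1\\0&\alpha_0\end{bmatrix},\quad H=\begin{bmatrix}\gamma_2&\cdots&\gamma_r&0\\-\alpha_1&\cdots&-\alpha_{r-1}&-\alpha_r\end{bmatrix}. \tag{12}$$

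Factor $F=OL$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Then $\det L=1/\sigma$. Let $W=x_{2:l+1}$, and let $\tilde\Gamma$ be $O^TH$ with its first $l$ columns set to zero. We obtain

$$\begin{bmatrix}z\\v\end{bmatrix}:=L\begin{bmatrix}\xi\\x_1\end{bmatrix}-(O^TH)_{:,1:l}W=\tilde\Gamma x_{2:r+1}+\tilde n, \tag{13}$$

where $z$ has length $K+1$, $v$ has length $m$, and $\tilde n$ is standard and independent of $x_2,x_3,\dots$. Denote the corresponding row blocks of $\tilde\Gamma$ by $\Gamma_z$ and $\Gamma_v$.

The vector (13) is one entry too long to be a state. Let $N=\operatorname{Cov}(z\mid W)\succeq I$, let $\lambda\ge1$ be its smallest eigenvalue, and define

$$\varphi(\nu)=\frac{\nu/\lambda-1}{\nu-1}\quad(\nu>1),\qquad\varphi(1)=0. \tag{14}$$

The matrix $\varphi(N)$ is singular and lies between $0$ and $I$. Thus $\varphi(N)=G^TG$ for a $K\times(K+1)$ contraction $G$. With $C=G\oplus\lambda^{-1/2}I_m$ and fresh standard noise $n'$, the new state is

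$$\xi'=\begin{bmatrix}s\\u\end{bmatrix}=C\begin{bmatrix}z\\v\end{bmatrix}+(I-CC^T)^{1/2}n', \tag{15}$$

where $s$ has length $K$. It has the form (11) one time step later, with coefficient matrix $C\tilde\Gamma$. We call this update $\mathcal{SH}$.

> **Procedure $\mathcal{SH}$**
>
> Input: $\Gamma$. Output: $\Gamma'$, $\lambda$.
>
> 1. Form $F$ and $H$, and factor $F=OL$.
> 2. Zero the first $l$ columns of $O^TH$ to obtain $\tilde\Gamma$.
> 3. Set $N=I+\Gamma_z\operatorname{Cov}(x_{2:r+1}\mid W)\Gamma_z^T$ and $\lambda=\lambda_{\min}(N)$.
> 4. Factor $\varphi(N)=G^TG$ and set $\Gamma'=(G\oplus\lambda^{-1/2}I_m)\tilde\Gamma$.

By Lemma 2, there are $\Gamma$ and a choice of $G$ for which $\Gamma'=\Gamma$. The next theorem shows that the procedure pays $\frac12\log\lambda$ in each of $Q+1$ directions, and that every time varying model pays this amount at least $j+1$ times per step.

**Theorem 1:** At a fixed point of $\mathcal{SH}$,

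$$D^{\rm st}_{P,Q}\le\frac{Q+1}2\log\lambda. \tag{16}$$

Moreover, every $\Sigma\in\mathcal R(p,q)$ of dimension $d\ge r$ satisfies

$$D(T_d\|\Sigma)\ge(d-r)\frac{j+1}2\log\lambda-\frac12\operatorname{tr}(\Gamma T_r\Gamma^T). \tag{17}$$

*Proof of (16):* Start from $\xi_0=\xi$ and repeat the update with fresh noise. This gives a time invariant recursion

$$\xi_t=\Phi\xi_{t-1}+\sum_{i=0}^l\beta_ix_{t+i}+\text{noise},\qquad[\Phi\ \ \beta_0]=CL. \tag{18}$$

The law of $y^{(t)}=(\xi_t,x_{t+1},x_{t+2},\dots)$ does not depend on $t$. Let $e_t$ be the residual in the regression of entry $P+1$ of $y^{(t)}$ on its first $P$ entries.

We first compute its variance. By (13), $(z,W)$ is a linear image of $y^{(0)}_{1:P+1}$ under a map with determinant $\prod_{i\le K+1}L_{ii}$. Also, $y^{(1)}_{1:P}=(s,W)$ and

$$\det\operatorname{Cov}(s\mid W)=\det\big(I+G(N-I)G^T\big)=\det\big(I+\varphi(N)(N-I)\big)=\frac{\det N}{\lambda^{K+1}}.$$

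Consequently,

$$\operatorname{Var}(e_t)=\frac{\det\operatorname{Cov}(y^{(0)}_{1:P+1})}{\det\operatorname{Cov}(y^{(1)}_{1:P})}=\frac{\lambda^{K+1}}{\prod_{i\le K+1}L_{ii}^2}.$$

With $\kappa=\lambda^{-m/2}\prod_{i>K+1}L_{ii}$, this becomes

$$\operatorname{Var}(e_t/\kappa)=\sigma^2\lambda^{Q+1}. \tag{19}$$

Next, we show that the transfer function from $x_{t+1+l-m}$ to $e_t/\kappa$, as a formal power series, is $\psi=a/b$ with $b(\zeta)=\det(I-\zeta\Phi)$, $\deg a\le P$ and $a(0)=1$. Note that $\deg b\le Q$, and that the entries of $b(\zeta)(I-\zeta\Phi)^{-1}$ have degree at most $Q-1$.

If $m=0$, then $\kappa=1$ and $e_t=x_{t+l+1}-\sum_{i=1}^lh_ix_{t+l+1-i}-c^T\xi_t$ for some coefficients $h_i$ and $c$. Hence

$$\psi(\zeta)=1-\sum_{i=1}^lh_i\zeta^i-c^T(I-\zeta\Phi)^{-1}\sum_{i=0}^l\beta_i\zeta^{l+1-i},$$

so that $a(0)=1$ and $\deg a\le Q+l=P$.

If $m>0$, then $l=0$ and $e_t=c^T\xi_t$, where the last nonzero entry of $c$ is $c_{K+1}=1$. The first $K$ rows of $CL$ are supported on columns $1:K+1$. For $K<i\le Q$, the last nonzero entry of row $i$ is $\lambda^{-1/2}L_{i+1,i+1}$, in column $i+1$. Therefore $c^T\Phi^i\beta_0=0$ for $i<m-1$, and $c^T\Phi^{m-1}\beta_0=\kappa$. It follows that

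$$c^T(I-\zeta\Phi)^{-1}\beta_0=\kappa\,\zeta^{m-1}a(\zeta)/b(\zeta),$$

with $a(0)=1$ and $\deg a\le Q-m=P$.

In both cases, $e_t/\kappa$ is a finite sum $\sum_i\psi_i^{(t)}x_{t+1+l-m-i}$ plus noise independent of the process. The initial state involves only $x_{1:r}$. So for each $i\in\mathbb Z$, the coefficient $\psi_i^{(t)}$ equals the $i$th coefficient of $\psi$ once $t$ is large. An AR spectral density is bounded above and away from zero. By (19), the sequences $\psi^{(t)}$ are thus bounded in $\ell_2$ and converge weakly to $\psi$. Weak lower semicontinuity gives $\int|\psi|^2d\mu\le\sigma^2\lambda^{Q+1}$. A rational power series with square summable coefficients has no poles in the closed disk. After cancellation of common factors, $\psi$ is feasible in (8), and (16) follows.

*Proof of (17):* The claim is trivial if $\lambda=1$. Assume that $\lambda>1$, so that $GG^T\prec I$. Let $\mathsf T$ be the true law of $y=(\xi,x_{1:d})$. Call a nondegenerate Gaussian law $\mathsf M$ of $y$ *admissible* if

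$$\operatorname{rank}\operatorname{Cov}_{\mathsf M}(y_{1:P+t},\,x_{t+1:d})\le p,\qquad t\ge1. \tag{20}$$

Let $c_d\ge0$ be the infimum of $D(\mathsf T\|\mathsf M)$ over admissible laws. By (3), the law with covariance $I_Q\oplus\Sigma$ is admissible, and its divergence is $D(T_d\|\Sigma)+\frac12\operatorname{tr}(\Gamma T_r\Gamma^T)$. It therefore suffices to show that

$$c_d\ge c_{d-1}+\frac{j+1}2\log\lambda,\qquad d>r. \tag{21}$$

Fix an admissible $\mathsf M$ and let $X=x_{2:d}$. The invertible change of variables from $y$ to $(z,v,X)$ preserves the span of the first $P+t$ entries for every $t\ge1$. Hence (20) also holds for $(z,v,X)$.

Under both laws, generate $s$ from $z$ as in (15). Write $D[\,\cdot\mid\cdot\,]$ for the expected divergence between the conditional laws under $\mathsf T$ and $\mathsf M$. Since $D[s\mid z,X]=0$, the chain rule gives

$$D(\mathsf T\|\mathsf M)=D[s,X]+D[z\mid s,X]+D[v\mid z,X]. \tag{22}$$

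We bound the middle term first. Observing $s$ adds

$$S=G^T(I-GG^T)^{-1}G=\frac{I-\lambda N^{-1}}{\lambda-1}$$

to the inverse covariance of $z$. Under $\mathsf T$, that inverse covariance is $N^{-1}$ given $W$, and $I$ given $X$. Since $I+S=\lambda(N^{-1}+S)$, we obtain the key identity

$$\operatorname{Cov}_{\mathsf T}(z\mid s,W)=\lambda\operatorname{Cov}_{\mathsf T}(z\mid s,X). \tag{23}$$

Write $E_{\mathsf M}[z\mid X]=\Lambda X=\Lambda_1W+\Lambda_2x_{l+2:d}$. By (20) with $t=1$, the regression matrix of $(z,W)$ on $X$ has rank at most $p$. Thus $\operatorname{rank}\Lambda_2\le p-l=K-j$, and some matrix $R$ with $j+1$ independent rows satisfies

$$R(I-\Upsilon G)\Lambda_2=0,\qquad\text{where}\quad E_{\mathsf M}[z\mid s,X]=\Lambda X+\Upsilon(s-G\Lambda X).$$

So $E_{\mathsf M}[Rz\mid s,X]$ depends only on $(s,W)$. Its error covariance under $\mathsf T$ is at least $\operatorname{Cov}_{\mathsf T}(Rz\mid s,W)$. Data processing, Lemma 3 and (23) yield

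$$D[z\mid s,X]\ge D[Rz\mid s,X]\ge\frac{j+1}2\log\lambda. \tag{24}$$

It remains to show that the other two terms in (22) add up to at least $c_{d-1}$. By the fixed point property, the true law $\mathsf T'$ of $(s,u,X)$ equals that of $(\xi,x_{1:d-1})$. We will construct a law $\mathsf M'$ of $(s,u,X)$ with two properties:

(a) $D(\mathsf T'\|\mathsf M')\le D[s,X]+D[v\mid z,X]$.

(b) For each $t\ge1$, the first $P+t$ rows of $\operatorname{Cov}_{\mathsf M'}((s,u,X),X)$ lie in the span of the first $P+t+1$ rows of $\operatorname{Cov}_{\mathsf M}((z,v,X),X)$.

Restricting (b) to the columns $x_{t+2:d}$ and using (20) at $t+1$ shows that $\mathsf M'$ is admissible. Then (a) gives (21).

If $m=0$, the marginal of $\mathsf M$ on $(s,X)$ has both properties. Suppose that $m>0$, so that $W$ is empty. By (23), the squared canonical correlations between $z$ and $X$ given $s$ all equal $1-1/\lambda$. Since $s$ is independent of $X$ given $z$, this implies

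$$\operatorname{Cov}_{\mathsf T}(X\mid s)\preceq\lambda\operatorname{Cov}_{\mathsf T}(X\mid z). \tag{25}$$

Write $E_{\mathsf M}[v\mid z,X]=\Theta z+\Psi X$, and let $\Delta=\Gamma_v-\Psi$, padding $\Gamma_v$ with zero columns. Under $\mathsf T$, the vector $v-\Gamma_vX$ is standard and independent of $(z,X)$. Lemma 3 and (25) give

$$D[v\mid z,X]\ge\tfrac12\log\det\big(I+\Delta\operatorname{Cov}_{\mathsf T}(X\mid z)\Delta^T\big)\ge\tfrac12\log\det V, \tag{26}$$

where $V=I+\lambda^{-1}\Delta\operatorname{Cov}_{\mathsf T}(X\mid s)\Delta^T$.

Define $\Theta'$ by $\Theta's=\Delta E_{\mathsf T}[X\mid s]$. Under $\mathsf M'$, let $(s,X)$ have its law under $\mathsf M$, and let

$$u=\lambda^{-1/2}(\Psi X+\Theta's)+\text{independent noise of covariance }V.$$

Under $\mathsf T'$, the vector $u-\lambda^{-1/2}\Gamma_vX$ is standard and independent of $(s,X)$, so $u-\lambda^{-1/2}(\Psi X+\Theta's)$ has covariance exactly $V$. The equality case of Lemma 3 gives $D(\mathsf T'\|\mathsf M')=D[s,X]+\frac12\log\det V$. With (26), this proves (a). Finally,

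$$\operatorname{Cov}_{\mathsf M'}(s,X)=G\operatorname{Cov}_{\mathsf M}(z,X),$$

$$\lambda^{1/2}\operatorname{Cov}_{\mathsf M'}(u,X)=\operatorname{Cov}_{\mathsf M}(v,X)+(\Theta'G-\Theta)\operatorname{Cov}_{\mathsf M}(z,X),$$

and the covariance of $X$ is unchanged. This proves (b). ∎

## IV. THE PRICE OF STATIONARITY

The ratio between the rates in (16) and (17) does not involve $r$. This lets us pass to arbitrary processes by completing a growing band.

**Theorem 2:** Let $x_t$ be any stationary process with $\sigma>0$. Every $\Sigma\in\mathcal R(p,q)$, of any dimension, satisfies

$$D^{\rm st}_{p+j,\,q+j}\le\Big(1+\frac q{j+1}\Big)\mathcal E(\Sigma). \tag{27}$$

Consequently, (1) holds, and $D^{\rm tv}_{p,q}\le D^{\rm st}_{p,q}\le(q+1)D^{\rm tv}_{p,q}$.

*Proof:* Let $\Sigma$ have dimension $d$, and take $r>\max\{d,P\}$. Let $\mu_r$ be the spectral measure of the AR($r$) process that shares the autocovariances of $x_t$ up to lag $r$. Its innovation variance is $\sigma_r^2=\det T_{r+1}/\det T_r\ge\sigma^2$. Let $\lambda_r$ come from a fixed point of $\mathcal{SH}$ for this process.

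By Lemma 1, the concatenation of $k$ copies of $\Sigma$ lies in $\mathcal R(p,q)$. Apply (17) to it, divide by $kd$, and let $k\to\infty$. This gives

$$\frac{j+1}2\log\lambda_r\le\mathcal E(\Sigma)+\log\frac\sigma{\sigma_r}\le\mathcal E(\Sigma).$$

By (16), $D^{\rm st}_{P,Q}(\mu_r)\le\frac{Q+1}{j+1}\mathcal E(\Sigma)$. Lemma 4 now yields (27), and (7) yields (1). ∎

The constant cannot be lowered, even if the stationary model receives arbitrarily many more MA coefficients.

**Theorem 3:** For all $p,q,j\ge0$ and $Q'\ge q+j$,

$$\sup\frac{D^{\rm st}_{p+j,\,Q'}}{D^{\rm tv}_{p,q}}=1+\frac q{j+1}. \tag{28}$$

The supremum is over stationary processes with $\sigma>0$ and $D^{\rm tv}_{p,q}>0$. It is unchanged when restricted to AR processes.

*Proof:* Theorem 2 gives the upper bound. For the lower bound, let $M=q+j+1$ and $\omega=1/(p+M)$. Let $\mu$ consist of white noise of variance $\epsilon^2$ and unit atoms at the $p+j+1$ distinct frequencies

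$$\pi+\big(i-\tfrac{p-1}2\big)\omega,\quad0\le i<p,\qquad\text{and}\qquad\big(i-\tfrac j2\big)\omega,\quad0\le i\le j. \tag{29}$$

Each group is symmetric modulo $2\pi$, and $\sigma=\epsilon$. Below, $O(1)$ refers to $\epsilon\to0$.

The sum of $|a|^2$ over (29) is a positive definite form on polynomials of degree at most $p+j$. It is thus bounded away from zero when $a(0)=1$. Since $|b|\le2^{Q'}$ on the circle,

$$D^{\rm st}_{p+j,\,Q'}\ge\log(1/\epsilon)-O(1). \tag{30}$$

We now build a time varying model. Let $U$ be Toeplitz, with the symbol of degree $p$ that vanishes on the first group in (29). For $t>p$, the sequence $[Ux]_t$ is stationary. It is the sum of noise of size $\epsilon$ and a random element of $\mathcal V$, the shift invariant real space of dimension $j+1$ spanned by the sinusoids of the second group.

For $0\le i\le j$, let $Z_i=(1:M)\setminus(i+1:i+q+1)$, and define

$$\pi_i(t)=\prod_{k\in Z_i}\sin\frac{\omega(t-k)}2,\qquad t\in1:M. \tag{31}$$

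There are $j$ factors, so $\pi_i$ is the restriction of an element of $\mathcal V$. Its support is exactly $i+1:i+q+1$. The columns of $\Pi=[\pi_0\cdots\pi_j]$ are therefore independent and span the restriction of $\mathcal V$ to $1:M$. Moreover,

$$\Omega_0=\Pi\Pi^T+\epsilon^2I$$

is $q$-banded, and $\log\det\Omega_0=2q\log\epsilon+O(1)$.

Take $\Omega=I_p\oplus\Omega_0\oplus\dots\oplus\Omega_0$ in (2). After the first $p$ entries, each block of $Ux$ has the form $\Pi g+\epsilon g'$, where $g$ and $g'$ are independent and their laws depend neither on $\epsilon$ nor on the block. Since $\Pi^T\Omega_0^{-1}\Pi\preceq I$ and $\epsilon^2\Omega_0^{-1}\preceq I$, each block contributes $O(1)$ to $\operatorname{tr}(\Sigma^{-1}T_d)$. With sufficiently many blocks,

$$D^{\rm tv}_{p,q}\le\mathcal E(\Sigma)\le\frac{j+1}M\log(1/\epsilon)+O(1). \tag{32}$$

For small $\epsilon$, the left side is positive by (1) and (30). Dividing (30) by (32) proves (28).

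Finally, replace $\mu$ by $\mu_r$ with $r$ large. Inequality (30) survives by Lemma 4. Inequality (32) survives because $T_d$ is unchanged and $\sigma_r\ge\sigma$. ∎

Variational approximation uses the divergence in the opposite direction. For a continuous positive spectral density $f$, define

$$\bar D^{\rm tv}_{p,q}=\liminf_{d\to\infty}\frac1d\inf_{\Sigma\in{\rm ARMA}(p,q)}D(\Sigma\|T_d(f)),\qquad \bar D^{\rm st}_{P,Q}=\inf_g\int\Big(\frac gf-\log\frac gf-1\Big)\frac{d\theta}{4\pi},$$

where $g=\tau^2|b/a|^2$ ranges over stationary ARMA($P,Q$) spectra. Here the AR order sets the price.

**Theorem 4:** For all $p,q,j\ge0$,

$$\bar D^{\rm st}_{p+j,\,q+j}\le\Big(1+\frac p{j+1}\Big)\bar D^{\rm tv}_{p,q}, \tag{33}$$

and the constant is the best possible.

*Proof:* Optimizing over $\tau$ shows that $\bar D^{\rm st}_{P,Q}(f)=D^{\rm st}_{Q,P}(1/f)$. If $|\log(f'/f)|\le\eta$, then multiplying a model for $f$ by $e^{-\eta}$ gives a model for $f'$ whose rate is larger by at most $\eta$. Both sides of (33) are thus continuous under uniform approximation, and we may assume that $f$ is an AR($r$) density.

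In that case, deleting the first and last $r$ rows and columns of $T_d(f)^{-1}$ leaves $T_{d-2r}(1/f)$. Let $\Sigma'$ be the same submatrix of $\Sigma^{-1}$. By data processing,

$$D(\Sigma\|T_d(f))=D(T_d(f)^{-1}\|\Sigma^{-1})\ge D(T_{d-2r}(1/f)\|\Sigma').$$

Lemma 1 gives $\Sigma'\in\mathcal R(q,p)$. Applying Theorem 2 to $1/f$ and letting $d\to\infty$ proves (33).

For sharpness, let $\Sigma$ be ARMA($q,p$), and let $\tilde\Sigma$ be $\Sigma^{-1}$ with its indices reversed. By Lemma 5, $\tilde\Sigma$ is a limit of ARMA($p,q$) covariances. Reversal leaves $T_d(f)$ unchanged. The symbol $\begin{bmatrix}f&1\\1&1/f\end{bmatrix}$ is positive semidefinite, so $T_d(f)^{-1}\preceq T_d(1/f)$. Szegő's theorem gives $\log\det T_d(f)+\log\det T_d(1/f)=o(d)$. Hence, uniformly in $\Sigma$,

$$D(\tilde\Sigma\|T_d(f))\le D(T_d(1/f)\|\Sigma)+o(d).$$

Thus $\bar D^{\rm tv}_{p,q}(f)\le D^{\rm tv}_{q,p}(1/f)$. It remains to take for $1/f$ the AR densities from Theorem 3, with $p$ and $q$ exchanged. ∎

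## V. EXAMPLE

We illustrate the bounds by fitting an MA(1) model to a unit variance AR(1) process with correlation $\rho$, so that $\sigma^2=1-\rho^2$. Here $\Gamma=\gamma$ is a scalar, and a fixed point of $\mathcal{SH}$ satisfies

$$\lambda=\frac{1+\gamma^2}{1+\gamma^2\sigma^2},\qquad\gamma^2=\frac1{\lambda\sigma^2}-1.$$

Eliminating $\gamma$ gives $\rho^2\lambda^2+\lambda=1/\sigma^2$. We combine Theorem 1 with two elementary bounds: independent blocks equal to $T_2$ have rate $\frac12\log(1/\sigma)$, and $|b|\le2$ in (8). The result is

$$\tfrac12\log\lambda\le D^{\rm tv}_{0,1}\le\tfrac12\log\tfrac1\sigma,\qquad\log\tfrac1{2\sigma}\le D^{\rm st}_{0,1}\le\log\lambda.$$

Table I evaluates these intervals. The time varying fit is strictly better in every row, and $\lambda$ certifies that the block model is nearly optimal among all tridiagonal covariances.

**Table I.** Optimal rates in nats per sample, rounded outward.

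| $\sigma$ | $D^{\rm tv}_{0,1}$ | $D^{\rm st}_{0,1}$ |
|---|---|---|
| $10^{-1}$ | [1.12, 1.16] | [1.60, 2.26] |
| $10^{-2}$ | [2.30, 2.31] | [3.91, 4.61] |
| $10^{-4}$ | [4.60, 4.61] | [8.51, 9.22] |

## VI. DISCUSSION

We found the exact worst case cost of imposing stationarity on an ARMA covariance when the data are stationary. It is a factor of $q+1$ for the likelihood criterion and $p+1$ for the reverse divergence. One practical consequence concerns tests that compare stationary and time varying fits, as developed for AR models in [12]. Once an MA part is present, a better time varying fit need not indicate non-stationarity, even with unlimited data. An improvement in the rate by more than a factor of $q+1$ cannot occur for a stationary process.

Some questions remain. When $P-p>Q-q\ge0$, Theorem 2 and the construction in Theorem 3 only place the worst case ratio $D^{\rm st}_{P,Q}/D^{\rm tv}_{p,q}$ between $1+q/(P-p+1)$ and $1+q/(Q-q+1)$. Our extremal spectra have a growing dynamic range, and we have not determined the ratio under a fixed bound on that range. Finally, the fixed point comes from Brouwer's theorem, and we do not claim that iterating $\mathcal{SH}$ converges to it.

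## APPENDIX A: TECHNICAL LEMMAS

**Lemma 1:** The class $\mathcal R(p,q)$ contains ARMA($p,q$). It is closed under $\oplus$ and under taking principal submatrices on intervals. Inversion maps it into $\mathcal R(q,p)$.

*Proof:* Let $Ux=Bw$ with $w$ standard. For $i>t+p$, the variable $[Ux]_i$ depends only on $w_{i-q:i}$ and is uncorrelated with $x_{1:t+p-q}$. In the block (3), every column after the first $p$ is therefore a combination of its predecessors.

The claim on submatrices is immediate. For a concatenation whose first summand has size $d_1$, the block (3) meets only one summand unless $t<d_1<t+p-q$. In that case its rank is at most $(d_1-t)+(t+p-q-d_1)\le p$.

The nullity theorem [13] states that, for an invertible matrix and index sets $\mathcal I,\mathcal J$,

$$\operatorname{rank}(\Sigma^{-1})_{\mathcal J^c,\mathcal I^c}=\operatorname{rank}\Sigma_{\mathcal I,\mathcal J}+d-|\mathcal I|-|\mathcal J|.$$

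Given $t'\ge0$, let $t=t'+q-p$, $\mathcal I=1:t'$ and $\mathcal J=t+1:d$. If $0\le t,t'\le d$, we obtain $\operatorname{rank}(\Sigma^{-1})_{1:t,\,t'+1:d}\le q$. Otherwise this block is empty or has fewer than $q$ columns. ∎

**Lemma 2:** For some $\Gamma$ and some choice of $G$, the procedure $\mathcal{SH}$ returns $\Gamma'=\Gamma$.

*Proof:* Split $\Gamma$ into its first $K$ rows $\Gamma_s$ and its last $m$ rows $\Gamma_u$, and put $J=\Gamma_s^T\Gamma_s$. An orthogonal transformation of the rows of $\Gamma_s$ only transforms the first $K$ rows of $\tilde\Gamma$ orthogonally. The procedure thus induces a well defined map

$$(J,\Gamma_u)\mapsto\big(\Gamma_z^T\varphi(N)\Gamma_z,\ \lambda^{-1/2}\Gamma_v\big). \tag{34}$$

Let $\mathcal K$ be the compact convex set of pairs with $J\succeq0$ such that the $i$th diagonal entry of $J+\Gamma_u^T\Gamma_u$ is zero for $i\le l$, and at most $\sum_{k=i}^r\alpha_k^2$ for $i>l$. Let $\mathcal K_0$ be its subset with $\operatorname{rank}J\le K$. Since $C$ is a contraction, (12) gives $\|\gamma_i'\|^2\le\|\gamma_{i+1}\|^2+\alpha_i^2$, with $\gamma_{r+1}=0$. Hence (34) maps $\mathcal K_0$ into itself.

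The quantities $\tilde\Gamma$, $N$ and $\lambda$ are continuous in $\Gamma$, and $\varphi$ is jointly continuous in $(\nu,\lambda)$ away from $\nu=1$. The matrix $\operatorname{Cov}(x_{2:r+1}\mid W)$ is positive definite on the last $r-l$ coordinates, which support $\Gamma_z$. So $\Gamma_z\Gamma_z^T\preceq c(N-I)$ for a constant $c$. Eigenvalues of $N$ below $1+\epsilon$ therefore contribute at most $c\epsilon$ in norm to $\Gamma_z^T\varphi(N)\Gamma_z$. Cutting $\varphi$ off continuously near $1$ exhibits this matrix as a uniform limit of continuous functions of $\Gamma$. The map from $\Gamma$ to $(J,\Gamma_u)$ is a quotient map between compact sets, so (34) is continuous on $\mathcal K_0$.

Replacing $J$ by the positive part of $J-\lambda_{K+1}(J)I$, where $\lambda_{K+1}$ is the $(K+1)$th largest eigenvalue, retracts $\mathcal K$ continuously onto $\mathcal K_0$. By Brouwer's theorem, this retraction followed by (34) has a fixed point. It lies in $\mathcal K_0$ and is therefore fixed by (34). At this point, $\Gamma_s'$ and $\Gamma_s$ differ by an orthogonal factor, which we absorb into $G$. ∎

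**Lemma 3:** Let $\mathsf T$ and $\mathsf M$ be nondegenerate Gaussian laws of $(Y,Z)$. Let $E_{\mathsf M}[Y\mid Z]=\Psi Z$ and $V=\operatorname{Cov}_{\mathsf T}(Y-\Psi Z)$. Then

$$D[Y\mid Z]\ge\frac12\log\frac{\det V}{\det\operatorname{Cov}_{\mathsf T}(Y\mid Z)},$$

with equality if $\operatorname{Cov}_{\mathsf M}(Y\mid Z)=V$.

*Proof:* Evaluating the expected log likelihood ratio shows that the two sides differ by $D(V\|\operatorname{Cov}_{\mathsf M}(Y\mid Z))$. ∎

**Lemma 4:** For any orders $P,Q$, the AR completions $\mu_r$ satisfy $D^{\rm st}_{P,Q}(\mu)\le\liminf_rD^{\rm st}_{P,Q}(\mu_r)$.

*Proof:* We have $\sigma_r\to\sigma$, and $\mu_r\to\mu$ weakly because each moment is eventually exact. Choose $a_r,b_r$ within $1/r$ of the infimum in (8) for $\mu_r$, without zeros in the closed disk. Their coefficients are bounded. Along a subsequence attaining the lower limit, they converge to polynomials $a,b$ without zeros in the open disk.

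For $0<\rho<1$ and $|w|\le1$,

$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0.$$

Hence $|b_r(\rho\zeta)|^2\ge\rho^Q|b_r(\zeta)|^2$ on the circle. Since $a_r(\zeta)/b_r(\rho\zeta)$ converges uniformly there,

$$\tau^2_{P,Q}(\mu)\le\int\Big|\frac{a(\zeta)}{b(\rho\zeta)}\Big|^2d\mu\le\rho^{-Q}\liminf_r\tau^2_{P,Q}(\mu_r).$$

Now let $\rho\to1$. ∎

**Lemma 5:** If $\Sigma$ is ARMA($q,p$), then $\Sigma^{-1}$ with its indices reversed is a limit of ARMA($p,q$) covariances.

*Proof:* By (2), the reversed inverse is $(\tilde B\tilde U^{-1})(\tilde B\tilde U^{-1})^T$, where $\tilde B$ and $\tilde U$ are invertible and lower triangular, with bandwidths $q$ and $p$. It suffices to solve $U\tilde B=B\tilde U$, with $U$ and $B$ as in (2), after an arbitrarily small perturbation of the two bands.

Extend the bands to the indices $1-p-q,\dots,d$. For $i\in1:d$, row $i$ of the equation is a linear system with $p+q+1$ equations and as many unknowns. Its determinant is a polynomial in the band entries. This polynomial is nonzero, as seen by taking $\tilde U=I$ and letting $\tilde B$ be the shift by $q$. A generic perturbation therefore makes all $d$ systems solvable. By triangularity, the equation remains true after the added indices are deleted. ∎
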